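# Faster hard and soft margin maximization over non-deterministic ZDDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujita, Hatano and Takimoto showed that an iteration of AdaBoost∗ takes $O(|G|)$ time when a sample of $m$ examples with $n$ binary features is stored as a non-deterministic ZDD (NZDD) $G$. This maximizes the 1-norm hard margin within precision $\nu$ in time $O(|G|\nu^{-2}\log m)$. They left open the 1-norm soft margin problem and the 2-norm support vector machine. We give a randomized algorithm that solves all three problems over an NZDD in time $|G|\nu^{-2/3}+\sqrt{n|G|}\,\nu^{-1}+\nu^{-2}$, up to polylogarithmic factors. The bound holds for every value of the soft margin parameter, and its last term is absent for the hard margin.

*Keywords:* compressed data, boosting, soft margin, support vector machine, ZDD

## 1. Introduction

A sample that is too large to scan many times may still have a small compressed form, and one would like the cost of learning to depend on that form alone. Fujita, Hatano and Takimoto [1] achieved this for the hard margin. They store the examples as the paths of an NZDD $G$ and carry out each of the $O(\nu^{-2}\log m)$ iterations of AdaBoost∗ [2] by sweeping over $G$. Their method needs the weight of an example to be a product of edge weights. The capped weights used for noisy data have no such form, and they ask whether the soft margin and the support vector machine can be handled as well.

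Other work addresses parts of this question. Kurokawa et al. [3] turn an NZDD into a compact linear program. For the soft margin they solve a restricted problem, in which slack variables belong to edges instead of examples. For the hard margin, Nesterov's smoothing [4], with gradients evaluated as in [1], takes $O(|G|\nu^{-1}\sqrt{\log m\log n})$ time. Kernelized optimistic updates [5] also have rate $\nu^{-1}$. For data stored as relational joins, Abo-Khamis et al. [6] train support vector machines under a stability assumption.

For uncompressed data, ball acceleration needs only about $\nu^{-2/3}$ passes [7, 8, 9], and about $\nu^{-2/3}$ matrix-vector products suffice for the hard margin [10]. These algorithms visit all $m$ examples or store vectors of length $m$.

In this paper, we solve the unrestricted soft margin problem over an NZDD, in both the 1-norm and the 2-norm. When $G$ is large compared with $n$ and $1/\nu$, the total cost is that of about $\nu^{-2/3}$ sweeps. This improves the rates $\nu^{-2}$ and $\nu^{-1}$ above even for the hard margin. The algorithm is randomized and does not reproduce the iterates of AdaBoost∗.

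The first ingredient is a sampler for capped weights. It rounds counting functions, as approximation schemes for knapsack solutions, short paths and joins do [11, 12, 13, 14]. The cost of rounding grows with the depth of the graph, so we first make the depth polylogarithmic, using heavy paths in the manner of [15].

The second ingredient is an optimizer that seldom rebuilds the sampler. It takes the form of its local problems from Carmon et al. [9], and importance weighting with a threshold variable from Carmon and Hausler [8]. It also uses variance reduction [16] and the suffix averaging argument of Shamir and Zhang [17]. Over an NZDD, neither the best threshold nor a full gradient of the soft margin objective is available exactly. We deal with the threshold by adapting the step size, and with the gradient by a correction step that uses fresh samples.

## 2. Problem statement and a smooth objective

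### 2.1. Hard and soft margin maximization

Let $S=\{(x_1,y_1),\dots,(x_m,y_m)\}$ be a sample with labels $\pm1$, and let $h_1,\dots,h_n$ be $\{0,1\}$-valued base hypotheses. As in [1], the labeled feature vectors are distinct. Hence
$$L:=1+\ln m=O(n).$$

Fix $p\in\{1,2\}$. Let $R_1=1$, and let $R_2$ be the largest Euclidean norm of a feature vector. For $\|\alpha\|_p\le1$, the margin of example $i$ is $\mu_i(\alpha)=y_i\sum_j\alpha_jh_j(x_i)/R_p\in[-1,1]$. For $k\in[1,m]$, the *soft margin* and its optimum are
$$\rho_k(\alpha)=\max_{\theta}\Big\{\theta-\frac1k\sum_{i=1}^m(\theta-\mu_i(\alpha))_+\Big\},\qquad \rho_k^*=\max_{\|\alpha\|_p\le1}\rho_k(\alpha).\tag{1}$$
The maximum over $\theta$ is attained at the $\lceil k\rceil$-th smallest margin. For integer $k$, $\rho_k$ is the average of the $k$ smallest margins, so $k=1$ gives the hard margin.

For $p=1$, (1) is the problem solved by LPBoost [18]. For $p=2$, it is the normalized form of the support vector machine of [19], where a constant hypothesis can supply a regularized bias. Any $\alpha$ with $\rho_k(\alpha)>0$ can be scaled to norm one without loss.

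Arithmetic, elementary functions and uniform random numbers have unit cost.

### 2.2. A smooth objective

We optimize over $z=(w,\theta)\in\mathcal Z=\mathcal W\times[-3,1]$.

- For $p=1$, $\mathcal W$ is the probability simplex in $\mathbb R^{2n}$, $\alpha_j=w_j-w_{n+j}$, and $D_{\mathcal W}$ is the relative entropy.
- For $p=2$, $\mathcal W$ is the unit ball, $\alpha=w$, and $D_{\mathcal W}(w,w')=\frac12\|w-w'\|_2^2$.

Put $\|z\|^2=\|w\|_p^2+\theta^2$, with dual norm $\|\cdot\|_*$, and $D(z,z')=D_{\mathcal W}(w,w')+\frac12(\theta-\theta')^2$. Then $D(z,z')\ge\frac12\|z-z'\|^2$, and $\mathcal Z$ has diameter less than 5. Let $z_0$ consist of the center of $\mathcal W$ and $\theta=-1$, so that $D(u,z_0)\le\ln(2n)+3$ on $\mathcal Z$.

The mirror step $v'=\mathrm{step}(v,g)$ minimizes $\langle g,u\rangle+D(u,v)$ over $u\in\mathcal Z$. It takes $O(n)$ time. Its optimality condition gives the standard inequalities [20]
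$$\langle g,v'-u\rangle\le D(u,v)-D(u,v')-\tfrac12\|v'-v\|^2\quad(u\in\mathcal Z),\qquad\|v'-v\|\le\|g\|_*.\tag{2}$$

Define $a_i$ by $\langle a_i,z\rangle=\theta-\mu_i(\alpha)$, so that $\|a_i\|_*\le\sqrt2$. Given $\nu\in(0,1]$, let $\eta=2L/\nu$ and
$$\phi(t)=\begin{cases}\eta^{-1}\exp(\eta t)&k=1,\\ \eta^{-1}\ln(1+\exp(\eta t))&k>1.\end{cases}$$
In both cases $\phi(t)\ge t_+$ and $0<\phi''\le\eta\phi'$, and both $\ln\phi'$ and $\ln\phi''$ are $\eta$-Lipschitz. The objective, the example weights and their total are
$$F(z)=-\theta+\frac1k\sum_i\phi(\langle a_i,z\rangle),\qquad d_i(z)=\frac1k\phi'(\langle a_i,z\rangle),\qquad W(z)=\sum_id_i(z).$$
The function $F$ is convex. With $e_\theta=(0,1)$, its gradient is $\sum_id_i(z)a_i-e_\theta$, whose last coordinate is $W(z)-1$. Put $\Delta(z)=F(z)+\rho_k^*$.

**Lemma 1.** *For every $z\in\mathcal Z$, $\Delta(z)\ge\rho_k^*-\rho_k(\alpha)\ge0$. Moreover $\Delta(z_0)\le3$, and there is a point $z^*$ with $z^*,z^*-e_\theta\in\mathcal Z$ and $\Delta(z^*)\le\nu/2$.*

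*Proof.* The first claim follows from $\phi(t)\ge t_+$, and the second from $\phi(-1)\le1/m$.

For the third, take an optimal $\alpha^*$ and its $\lceil k\rceil$-th smallest margin $\theta^*$. Let $z^*$ represent $\alpha^*$ with threshold $\theta^*-s$, where $s=(\ln m)/\eta\le1/2$. For $t=\theta^*-\mu_i(\alpha^*)$ we have
$$\phi(t-s)\le t_++\phi(-s)\le t_++1/(m\eta).$$
Indeed, $\phi$ is increasing, it is 1-Lipschitz if $k>1$, and $t\le0$ if $k=1$. Hence $\Delta(z^*)\le s+1/\eta=\nu/2$. □

## 3. Sampling from a dag representation

### 3.1. NZDDs

An NZDD [1] is a directed acyclic graph $(V,E)$ with one root and one leaf, whose edges carry sets $\Phi(e)$ of hypotheses. The sets along a root-to-leaf path are disjoint, and the path represents their union. Different paths represent different sets.

A sample is stored by joining an NZDD $G^+$ for the positive examples and an NZDD $G^-$ for the negative ones under a new root, and merging their leaves. The path of example $i$ represents $\{h_j:h_j(x_i)=1\}$. We identify examples with paths $P$ and write $a_P$ and $d_P$.

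Let $|G|=|E|+\sum_e|\Phi(e)|$. This includes unlabeled edges, which the algorithm of [1] also traverses. We discard hypotheses that never occur, so $n\le|G|$. The number $R_2$ is found by a longest path computation. We can write $a_P=\sum_{e\in P}a_e$, where $a_e$ has $O(1+|\Phi(e)|)$ nonzero entries and the $\theta$-coordinate is placed on the root edges.

The notation $\tilde O$ hides powers of $\log(2|G|/(\nu\delta))$, where $\delta$ is the failure probability. It does not hide $L$.

### 3.2. Reducing the depth

**Lemma 2.** *In time $\tilde O(|G|)$ one can construct a dag $G'$ with $\tilde O(|E|)$ edges, outdegree at most two and depth $\kappa=\tilde O(L)$. Each edge of $G'$ stands for a possibly empty path of $G$, and concatenation is a bijection between the root-to-leaf paths of $G'$ and those of $G$. Moreover:*

1. *Edge lengths on $G$ can be transferred to $G'$ in time $\tilde O(|E|)$.*
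2. *For a path $P$ given in $G'$, the vector $a_P$ can be computed in time $\tilde O(n+L)$.*
3. *For $s$ paths given in $G'$, any linear combination of their vectors $a_P$ can be computed in time $\tilde O(|G|+sL)$.*

*Proof.* Let $m_v$ count the paths from $v$ to the leaf. Call an edge $(v,u)$ *heavy* if $m_u>m_v/2$, and *light* otherwise. At most one heavy edge leaves a node, and a path has at most $\log_2m$ light edges.

Let $I=\lceil\log_2|V|\rceil$. Let $\mathrm{run}(v,i)$ be the path of $2^i$ heavy edges starting at $v$, if it exists. A run of level $i+1$ is the concatenation of two runs of level $i$.

Create nodes $(v,i)$ for $0\le i\le I$. From $(v,i+1)$, draw an empty edge to $(v,i)$. If $\mathrm{run}(v,i)$ exists and ends at $u$, also draw an edge to $(u,i)$ that stands for this run. Below $(v,0)$, place a balanced binary tree of empty edges with one tip for each light edge $(v,u)$. Join that tip to $(u,I)$ by an edge that stands for the light edge. The new root is $(\mathrm{root},I)$ and the new leaf is $(\mathrm{leaf},0)$. Delete all nodes that lie on no path between them.

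A path of $G$ splits uniquely into light edges and possibly empty heavy stretches of fewer than $2^I$ edges. Each stretch is traversed in $G'$ in exactly one way, given by the binary expansion of its length. This proves the bijection, and the depth is $O(L\log(2|E|))$.

For 1, compute the lengths of the runs level by level. For 2, mark in advance the runs containing an edge with $a_e\ne0$, and expand only marked runs. A path has at most $n+1$ such edges. For 3, add the coefficients along the given paths of $G'$, push the totals down the levels to the edges of $G$, and multiply by the vectors $a_e$. □

### 3.3. Sampling with capped weights

**Lemma 3.** *Let real edge lengths be given, let $\ell(P)$ be the length of $P$, and let $\psi(t)=\min\{1,\exp(-t)\}$. In deterministic time $\tilde O(|E|L^2)$ one can compute a number $Z$ and a representation of a distribution $q$ on paths such that*
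$$Z/3\le\psi(\ell(P))/q(P)\le Z\quad\text{for all }P.$$
*Drawing $P\sim q$ as a path of $G'$, together with $q(P)$, takes $\tilde O(L)$ time. For $\psi(t)=\exp(-t)$, the same holds with preprocessing time $\tilde O(|E|)$.*

*Proof.* We attach a finite measure $\pi_v$ on $\mathbb R$ to each node of $G'$. The leaf gets a unit mass at 0. At any other node $v$, add the measures $\pi_u$, shifted by $\ell_e$, over the edges $e=(v,u)$. Then round each nonzero value of the cumulative distribution function up to the nearest power of $1+1/\kappa$. The result is $\pi_v$.

By induction, all nonzero cumulative values lie between 1 and $(1+1/\kappa)^\kappa m\le3m$. So $\pi_v$ has $O(\kappa L)$ atoms, and it is obtained by merging at most two sorted lists. The total time is $\tilde O(|E|L^2)$.

Put
$$Z_v(s)=\int\psi(s+t)\,d\pi_v(t),\qquad Y_v(s)=\sum_{e=(v,u)}Z_u(s+\ell_e).$$
The function $\psi(s+\cdot)$ is a nonnegative mixture of indicators of half-lines $(-\infty,t]$. The rounding rule therefore gives
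$$Y_v(s)\le Z_v(s)\le(1+1/\kappa)Y_v(s).$$
One binary search evaluates $Z_v(s)$, once we store prefix sums of the masses and suffix sums of the masses times $\exp(-t)$.

To draw a path, start at the root. At a node $v$ reached with length $s$, take the edge $e=(v,u)$ with probability $Z_u(s+\ell_e)/Y_v(s)$. With $Z=Z_{\mathrm{root}}(0)$, these probabilities multiply to
$$q(P)=\frac{\psi(\ell(P))}{Z}\prod_v\frac{Z_v(s_v)}{Y_v(s_v)},$$
where $v$ ranges over the non-leaf nodes of $P$ and $s_v$ is the length up to $v$. The product lies in $[1,3]$.

For $\psi(t)=\exp(-t)$, omit the rounding. Then $Z_v(s)=\exp(-s)Z_v(0)$, so one number per node suffices. This case is the weight pushing used in [1]. □

To *build the sampler at* $u\in\mathcal Z$, apply Lemma 3 with $\ell(P)=-\eta\langle a_P,u\rangle$, using the exponential $\psi$ if $k=1$ and the capped $\psi$ otherwise. Since $\phi'(\langle a_P,u\rangle)$ lies between $\psi(\ell(P))/2$ and $\psi(\ell(P))$, the number $U=Z/k$ satisfies
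$$U/6\le d_P(u)/q(P)\le U\quad\text{for all }P.\tag{3}$$
This takes $\tilde O(C)$ time, where
$$C=\begin{cases}|G|&k=1,\\ |G|+|E|L^2&k>1.\end{cases}\tag{4}$$

We also define a gradient estimate $\mathrm{Est}(u,s)$. If $k=1$, it is the exact gradient $\nabla F(u)$, computed from edge flows in time $O(|G|)$ as in [1]. If $k>1$, it is the average of $d_P(u)a_P/q(P)-e_\theta$ over $s$ independent draws from the current sampler. This is unbiased, and by Lemma 2 it costs $\tilde O(|G|+sL)$.

### 3.4. Complexity of exact evaluation

Unlike the hard margin, the soft margin of a given $\alpha$ is #P-hard to evaluate exactly when $k$ is written in binary. To see this, take all $2^n$ feature vectors with label $+1$, which form a ZDD of size $O(n)$. Let $p=1$ and let $\alpha$ be proportional to the weights of a knapsack instance. Then $k\rho_k(\alpha)-(k-1)\rho_{k-1}(\alpha)$ is the $k$-th smallest subset sum, up to scale. A binary search over $k$ thus counts the knapsack solutions.

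## 4. Maximizing the margin over an NZDD representation for the sample

The following is our main result.

**Theorem 1.** *There is a randomized algorithm that receives an NZDD $G$ representing a sample, $p\in\{1,2\}$, $k\in[1,m]$ and $\nu,\delta\in(0,1]$, and has the following guarantee. With probability at least $1-\delta$, it outputs $\alpha$ with $\|\alpha\|_p\le1$ and $\rho_k(\alpha)\ge\rho_k^*-\nu$ in time*
$$\tilde O\left(C\Big(\frac L\nu\Big)^{2/3}+\frac{\sqrt{nCL}}{\nu}+\frac{L}{\nu^2}\right),$$
*where $C$ is given by (4). For $k=1$ the last term is absent.*

For $k=1$, and up to the hidden logarithms, this is always at most the time $|G|L/\nu^2$ of [1]. It is also at most the time $|G|\sqrt L/\nu$ of smoothing whenever $L\le\nu^{-2}$. For larger $L$, multiplicative updates on the hypotheses against shortest paths beat both smoothing and our bound. Linear programming and cutting plane methods remain preferable for the hard margin at very high precision.

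For large diagrams the first term dominates, up to powers of $L$.

**Corollary 1.** *If $|G|\ge\max\{n\nu^{-2/3},\nu^{-4/3}\}$, then for both norms and every $k$, problem (1) can be solved within precision $\nu$, with probability at least $1-\delta$, in time $|G|\,\nu^{-2/3}\,\mathrm{polylog}(m|G|/(\nu\delta))$.*

The idea is as follows. The algorithm keeps an average $z$, which is frozen during a *phase*, and an iterate $v$. It evaluates gradients only at points
$$\hat v=(1-\tau)z+\tau v$$
for a small $\tau$. Thus $v$ can move a long way before the sampler becomes inaccurate. A phase ends when it has accumulated enough step size or when $v$ has moved too far. We show that the latter event releases a definite amount of a bounded potential, so it is rare.

### 4.1. The algorithm

Let $\zeta=\zeta_0\ln(2n\eta/\delta)$, where $\zeta_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ and $\lesssim$ below do not depend on $\zeta_0$. Set
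$$\tau=\min\Big\{\eta^{-2/3},\sqrt{\tfrac{C\nu}{n\eta}}\Big\},\qquad \lambda=\zeta^{-6}\min\Big\{\frac1{\eta\tau},\frac\tau\nu\Big\},\qquad r=\frac{\sqrt\tau}{\zeta},$$
$$\varepsilon=\frac{\nu}{\zeta^7},\qquad A^*=\frac{\zeta^2}{\nu},\qquad T=\Big\lceil\frac{\zeta^3}{\nu\lambda}\Big\rceil.$$
Since $C\ge n$, we have $\sqrt\tau\le1/(\eta\tau)\le1$. Also $T\le2\zeta^9\eta^2$, so both $\log_2T$ and $\ln(2A^*)$ are at most $\zeta/10$. Within a phase, write $\bar v_j=(v_1+\dots+v_j)/j$.

**Algorithm 1.** Start with $z=v=z_0$ and $A=1$. While $A<A^*$ and fewer than $T$ steps have been made in total, perform the following phase.

1. Set $v_0=v$. Build the sampler $(q,U)$ at $\hat v_0$. Set $M=1+U$ and $\gamma=\min\{\lambda/M,\tau A\}$.
2. For $i=0,1,\dots$, make the following *step*.
   - (a) If $i$ is zero or a power of two (including 1), choose a new *checkpoint*: $c=v_0$ if $i=0$, and $c=\bar v_i$ otherwise. Then set $\tilde g=\mathrm{Est}(\hat c,s_i)$ with $s_i=\lceil\lambda(i+1)/\varepsilon\rceil$. In every step, let $c_i$ and $\tilde g_i$ be the current $c$ and $\tilde g$.
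   - (b) Draw $P\sim q$ and set
$$g_i=\tilde g_i+\frac{d_P(\hat v_i)-d_P(\hat c_i)}{q(P)}\,a_P,\qquad v_{i+1}=\mathrm{step}(v_i,\gamma g_i).$$
   - (c) Set $b=i+1$ and $J=\lfloor b/2\rfloor$. Leave the loop if $(b+1)\gamma>\tau A$, or if $b\ge2$ and $\|v_b-\bar v_J\|>r$, or if $T$ steps have been made in total.
3. Repeat each call of Est from this phase with fresh draws, and let $\tilde g_i'$ be the new value of $\tilde g_i$. Set $v=\mathrm{step}\big(v_b,\gamma\sum_{i<b}(\tilde g_i'-\tilde g_i)\big)$.
4. Let $\tilde v$ be the average of $v_{J+1},\dots,v_b$. Set $z\leftarrow(Az+\gamma b\tilde v)/(A+\gamma b)$ and $A\leftarrow A+\gamma b$.

Output the vector $\alpha$ represented by $z$.

Every phase has $\gamma b\le\tau A$, so $A\le2A^*$ throughout. Call a phase *full* if it ends with $(b+1)\gamma>\tau A$. A full phase multiplies $A$ by at least $1+\tau/2$. Hence there are at most $\zeta/\tau$ full phases.

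### 4.2. Stability of the weights within a phase

Fix a phase and put $f(u)=F(\hat u)/\tau$, so that $\nabla f(u)=\nabla F(\hat u)$. Let $\phi''_P=\phi''(\langle a_P,\hat v_0\rangle)$ and
$$D_f(u,u')=f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle,\qquad Q(u)=\frac\tau k\sum_P\phi''_P\langle a_P,u\rangle^2.$$
Thus $Q$ is the Hessian form of $f$ at $v_0$. Write
$$\beta_i=\tilde g_i-\nabla f(c_i),\qquad\beta_i'=\tilde g_i'-\nabla f(c_i),\qquad g_i=\nabla f(v_i)+\beta_i+\xi_i.$$
Let $\mathbb E_i$ be the expectation given everything before the draw in 2(b). Then $\mathbb E_i\xi_i=0$ and $\xi_0=0$. Put $\sigma_i=\gamma^2\mathbb E_i\|\xi_i\|_*^2$ and $\sigma=\sum_{i<b}\sigma_i$.

**Lemma 4.** *The points $v_0,\dots,v_b$ and all checkpoints lie in $\mathcal B=\{u\in\mathcal Z:\|u-v_0\|\le1/(2\eta\tau)\}$, and $\|v_i-v_j\|\le\zeta r$ for $1\le i,j<b$. For $u,u'\in\mathcal B$ and $i<b$,*
$$\frac U{18}\le\frac{d_P(\hat u)}{q(P)}\le3U,\qquad Q(u-u')\lesssim D_f(u,u')\le\frac{\|u-u'\|^2}{4\gamma},\tag{5}$$
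$$\gamma\|\xi_i\|_*\lesssim\zeta^{-5}r,\qquad\sigma_i\lesssim\zeta^{-6}\gamma\,Q(v_i-c_i).\tag{6}$$

*Proof.* On $\mathcal B$ we have $\eta|\langle a_P,\hat u-\hat v_0\rangle|\le1$. So $\phi'$ and $\phi''$ stay within a factor 3 of their values at $\hat v_0$. With (3), this gives the first part of (5), and it shows that $D_f(u,u')$ is within constant factors of $Q(u-u')$. Furthermore,
$$\phi''_P/(kq(P))\le\eta U,\qquad\gamma\eta\tau U\le\lambda\eta\tau\le\zeta^{-6}.\tag{7}$$
Hence $\gamma Q(u)\le2\zeta^{-6}\|u\|^2$ for every $u$, which completes (5).

For $2\le j<b$, the distance test failed at $v_j$. Therefore
$$\|v_j-v_1\|\le r+\max_{1\le l\le j/2}\|v_l-v_1\|,$$
and so $\|v_j-v_1\|\le r\log_2j\le\zeta r/10=\sqrt\tau/10$.

Now suppose that $v_0,\dots,v_i\in\mathcal B$, where $i<b$. The checkpoints so far lie in $\mathcal B$ by convexity. By (5), $\|g_l\|_*\lesssim M$ for $l\le i$, so by (2) each of these steps has length $O(\lambda)$. Thus $\|v_{i+1}-v_0\|\le\sqrt\tau/10+O(\lambda)\le1/(2\eta\tau)$, which completes the induction.

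Finally, the mean value theorem gives
$$|d_P(\hat v_i)-d_P(\hat c_i)|\le3(\tau/k)\,\phi''_P\,|\langle a_P,v_i-c_i\rangle|.$$
By (7), the vector $g_i-\tilde g_i$ has dual norm $O(\eta\tau U\|v_i-c_i\|)$ and second moment $O(\eta\tau U\,Q(v_i-c_i))$. Centering it changes only the constants. Since $\|v_i-c_i\|\le\zeta r$, (6) follows. □

Define the *gain* of the phase by
$$\Gamma=\frac1b\sum_{j=1}^J\Gamma_j,\qquad\Gamma_j=D(v_j,v_b)+\gamma\sum_{i=j}^{b-1}D_f(v_j,v_i)\ge0.$$
It controls both the movement and the variance.

**Lemma 5.** *We have $\sigma\lesssim\zeta^{-5}\Gamma$. If $b\ge2$, then $\|v_b-\bar v_J\|^2\le6\Gamma$.*

*Proof.* If $b=1$, then $\sigma=0$. Let $b\ge2$, so that $b/3\le J\le b-1$. The second claim follows from $D(v_j,v_b)\ge\frac12\|v_j-v_b\|^2$ and convexity.

By the convexity and symmetry of $Q$, and by (5),
$$Q_0:=\sum_{i=1}^{b-1}Q(v_i-\bar v_J)\le\frac2J\sum_{j=1}^J\sum_{i=j}^{b-1}Q(v_i-v_j)\lesssim\frac\Gamma\gamma.$$
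A checkpoint $\bar v_l$ serves at most $l$ steps, and $l\,Q(\bar v_l-\bar v_J)\le Q_0$ by convexity. Since $Q(v_i-\bar v_l)\le2Q(v_i-\bar v_J)+2Q(\bar v_l-\bar v_J)$, these steps contribute at most $4Q_0$ to $\sum_iQ(v_i-c_i)$. There are at most $\zeta$ checkpoints, so (6) gives the first claim. □

### 4.3. Sampling errors

For each phase, put
$$B=\gamma\sum_{i<b}(\|\beta_i\|_*+\|\beta_i'\|_*),\qquad N(u)=\gamma\sum_{i<b}\big(\langle\xi_i,u-v_i\rangle+\langle\beta_i',u-v_b\rangle\big).$$

**Lemma 6.** *With probability at least $1-\delta$, the following hold together.*

1. *In every phase, $\gamma^2\sum_{i<b}\|\xi_i\|_*^2$ and all the sums $\gamma\sum_{i=j}^{b-1}\langle\xi_i,v_j-v_i\rangle$ with $1\le j<b$ are at most $\zeta^4\sigma+r^2/\zeta$.*
2. *In every phase, $B^2\lesssim\zeta\varepsilon\lambda b$.*
3. *For $u\in\{z^*,z^*-e_\theta\}$, we have $\sum N(u)\lesssim\zeta+\sum\sigma$, where both sums are over all phases.*

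*Proof.* Let $X_t$ be martingale differences with $|X_t|\le1$. With probability at least $1-\exp(-\zeta)$,
$$\sum_{t\le t'}X_t\le\sum_{t\le t'}\mathbb E[X_t^2\mid\text{past}]+\zeta\quad\text{for all }t'.\tag{8}$$
This follows from $\exp(x)\le1+x+x^2$ on $[-1,1]$ and Ville's inequality for nonnegative supermartingales.

For 1, apply (8) to
$$(\zeta/r)^2(\gamma^2\|\xi_i\|_*^2-\sigma_i)\qquad\text{and}\qquad(\zeta/r)^2\gamma\langle\xi_i,v_j-v_i\rangle.$$
Start one copy at each of the at most $T$ steps, and stop it at the end of its phase. By Lemma 4, both sequences are bounded by 1. Their conditional second moments are at most $\zeta^2\sigma_i/r^2$ and $\zeta^6\sigma_i/r^2$, respectively. Dividing (8) by $(\zeta/r)^2$ gives the claim.

For 2, we may assume $k>1$, since otherwise $B=0$. By (5), the terms averaged by Est have dual norm $O(M)$. So an estimate from $s$ draws has error $O(M\sqrt{\zeta/s})$, except with probability $O(n)\exp(-\zeta)$. For $p=1$, this is Hoeffding's inequality in each coordinate. For $p=2$, the expected error is $O(M/\sqrt s)$ and McDiarmid's inequality applies. There are at most $2T$ estimates.

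Suppose the estimate made at step $l$ serves $b_l$ steps. Then $b_l\le l+1$, so this estimate and its repetition contribute
$$O\big(\lambda b_l\sqrt{\zeta/s_l}\big)=O\big(\sqrt{\zeta\varepsilon\lambda(l+1)}\big)$$
to $B$. Summing over $l=0,1,2,4,\dots$ below $b$ proves 2.

For 3, the terms $\gamma\langle\xi_i,u-v_i\rangle$ are martingale differences bounded by 1, with conditional second moments at most $25\sigma_i$. The draws in line 3 of the algorithm are made after $b$ and $v_b$ are fixed. Hence their individual contributions to $\gamma\sum_i\langle\beta_i',u-v_b\rangle$ are martingale differences too. For the estimate of step $l$, each has size $O(\lambda b_l/s_l)=O(\varepsilon)$, and their variances sum to $O(\varepsilon\lambda b_l)$. Over the whole run, these variances sum to $O(\varepsilon\lambda T)=O(1)$. Now apply (8) to both sequences.

The total failure probability is $O(nT)\exp(-\zeta)\le\delta$. □

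### 4.4. Progress of a phase

Let $z^+,v^+,A^+$ be the values at the end of the phase. Put $W_i=W(\hat v_i)$ and
$$\mathcal E=(\Gamma+r^2)/\zeta+\zeta^4\varepsilon\lambda b.$$

**Lemma 7.** *On the event of Lemma 6, for $\chi\in\{0,1\}$ and $u=z^*-\chi e_\theta$,*
$$A^+\Delta(z^+)+D(u,v^+)+\Gamma+\chi\gamma\sum_{i<b}(W_i-1)\le A\Delta(z)+D(u,v_0)+\frac{\gamma b\nu}2+N(u)+O(\mathcal E).$$

*Proof.* By Lemma 5, the bound in Lemma 6(1) is $O(\mathcal E)$. Let $\omega$ be the diameter of $\{v_1,\dots,v_b\}$. Lemmas 4 and 5 give $\omega^2\lesssim\zeta^2r^2+\Gamma$. With Lemma 6(2), this yields
$$\omega B+B^2\lesssim\zeta^{-3}\omega^2+\zeta^3B^2\lesssim\mathcal E.\tag{9}$$

Let $f_i(u)=f(u)-D_f(u,v_i)$ be the tangent plane of $f$ at $v_i$. For any $u\in\mathcal Z$,
$$f(v_{i+1})-f_i(u)=\langle g_i-\beta_i-\xi_i,v_{i+1}-u\rangle+D_f(v_{i+1},v_i).$$
Apply (2), (5) and $\gamma\langle\xi_i,v_i-v_{i+1}\rangle\le\gamma^2\|\xi_i\|_*^2+\frac14\|v_{i+1}-v_i\|^2$. We obtain
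$$\begin{aligned}\gamma(f(v_{i+1})-f_i(u))\le{}&D(u,v_i)-D(u,v_{i+1})+\gamma^2\|\xi_i\|_*^2\\&+\gamma\langle\xi_i,u-v_i\rangle+\gamma\langle\beta_i,u-v_{i+1}\rangle.\end{aligned}\tag{10}$$

*Comparison with earlier iterates.* Let $\bar f_j$ be the average of $f(v_{j+1}),\dots,f(v_b)$. For $1\le j\le J$, sum (10) over $j\le i<b$ with $u=v_j$. Lemma 6(1) and (9) give
$$\gamma(b-j)(f(v_j)-\bar f_j)\ge\Gamma_j-O(\mathcal E).$$
Since $\bar f_{j-1}-\bar f_j=(f(v_j)-\bar f_j)/(b-j+1)$, it follows that
$$\gamma b(\bar f_0-\bar f_J)\ge\sum_{j=1}^J\frac{b\,(\Gamma_j-O(\mathcal E))}{(b-j)(b-j+1)}\ge\Gamma-O(\mathcal E).\tag{11}$$
Here each coefficient is at least $1/b$, and the coefficients sum to $J/(b-J)\le1$.

*Comparison with $u=z^*-\chi e_\theta$.* The last coordinate of $\nabla f(v_i)$ is $W_i-1$, so $f_i(u)\le f(z^*)-\chi(W_i-1)$. Sum (10) over $0\le i<b$. In its last term, replace $v_{i+1}$ by $v_b$, at a total cost of at most $\omega B$.

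The vector used in line 3 of the algorithm is $\gamma\sum_i(\beta_i'-\beta_i)$, which has dual norm at most $B$. So (2) gives
$$\gamma\sum_i\langle\beta_i,u-v_b\rangle\le\gamma\sum_i\langle\beta_i',u-v_b\rangle+D(u,v_b)-D(u,v^+)+\tfrac12B^2.$$
Together with (9) and Lemma 6(1), these estimates yield
$$\gamma b(\bar f_0-f(z^*))+\chi\gamma\sum_{i<b}(W_i-1)\le D(u,v_0)-D(u,v^+)+N(u)+O(\mathcal E).\tag{12}$$

*The new average.* Let $t=\gamma b/(\tau A^+)\le1$. Then $z^+=(1-t)z+t\,((1-\tau)z+\tau\tilde v)$. Convexity gives
$$A^+F(z^+)\le A^+F(z)+\gamma b\,(\bar f_J-F(z)/\tau),\qquad f(z^*)\le F(z)/\tau+F(z^*)-F(z).$$
Eliminating $F(z)/\tau$ and using Lemma 1, we get
$$A^+\Delta(z^+)\le A\Delta(z)+\gamma b\nu/2+\gamma b(\bar f_J-f(z^*)).$$
Combining this with (11) and (12) proves the lemma. □

### 4.5. Proof of Theorem 1

Assume the event of Lemma 6, and let $K$ be the number of phases. Apart from the last one, a phase that is not full has $\Gamma>r^2/6$ by Lemma 5. Hence
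$$K\le\zeta/\tau+1+6r^{-2}\sum\Gamma.\tag{13}$$
Since $r^2=\tau/\zeta^2$ and $\zeta^4\varepsilon\lambda T\le2$, this gives $\sum\mathcal E\lesssim1+\zeta^{-1}\sum\Gamma$. Lemmas 5 and 6 give $\sum N(u)\lesssim\zeta+\zeta^{-5}\sum\Gamma$.

Sum Lemma 7 over all phases. For large $\zeta_0$, the multiples of $\sum\Gamma$ on the right are absorbed on the left. The final $A$ and $z$ therefore satisfy
$$A\Delta(z)+\frac12\sum\Gamma+\chi\sum_{\text{steps}}\gamma(W_i-1)\le\frac{A\nu}2+O(\zeta)\qquad(\chi=0,1).\tag{14}$$
The right side is $O(\zeta^2)$, because $A\le2A^*$.

*The step limit is not reached.* Averaging the first part of (5) over $P\sim q$ gives $W_i\ge U/18$, so $M\lesssim1+W_i$. By (14) with $\chi=1$, and since $\Delta\ge0$,
$$\sum_{\text{steps}}\gamma M\lesssim2\sum_{\text{steps}}\gamma+\sum_{\text{steps}}\gamma(W_i-1)\le4A^*+O(\zeta^2)\lesssim\frac{\zeta^2}\nu.$$
Thus $O(T/\zeta)$ steps have $\gamma M=\lambda$. Any other step has $\gamma=\tau A$ and is the only step of a full phase. There are at most $\zeta/\tau\le T/\zeta^8$ of these. So fewer than $T$ steps are made, and the algorithm stops with $A\ge A^*$.

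*Precision.* By (14) with $\chi=0$, we have $\Delta(z)\le\nu/2+O(\nu/\zeta)\le\nu$. Lemma 1 then gives $\rho_k(\alpha)\ge\rho_k^*-\nu$.

*Running time.* By (14) with $\chi=0$, $\sum\Gamma\lesssim\zeta^2$. So (13) gives $K=\tilde O(1/\tau)$. The costs are as follows.

- Each phase builds one sampler and calls Est $O(\zeta)$ times. Apart from the draws, this costs $\tilde O(C)$ per phase.
- Each step costs $\tilde O(n+L)=\tilde O(n)$, if prefix sums of the iterates are stored. There are fewer than $T=\tilde O(\eta\tau/\nu+1/\tau)$ steps.
- If $k>1$, Est makes $O(\lambda T/\varepsilon+\zeta K)=\tilde O(\nu^{-2}+1/\tau)$ draws in total, at cost $\tilde O(L)$ each.

The total is $\tilde O(C/\tau+n\eta\tau/\nu)$, plus $\tilde O(L/\nu^2)$ if $k>1$. By the choice of $\tau$,
$$C/\tau+n\eta\tau/\nu\le C\eta^{2/3}+2\sqrt{Cn\eta/\nu}.$$
Substituting $\eta=2L/\nu$ proves the theorem. □

### 4.6. On repeated examples

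We used the distinctness of the labeled feature vectors only to get $L=O(n)$. If several paths represent the same example, Theorem 1 holds for the multiset of paths, with $m$ the number of paths and with $n+L$ in place of $n$. Repetitions leave the hard margin unchanged, and they act as example weights in the soft margin.

## 5. Conclusions

We have shown that the soft margin can be maximized directly over an NZDD, in the 1-norm and in the 2-norm, with one slack variable for each example. This answers the questions of [1] about soft margins and support vector machines. For large diagrams, the cost falls from about $\nu^{-2}$ sweeps to about $\nu^{-2/3}$.

The result is theoretical: the hidden logarithmic factors are large, and we have not tested the algorithm. It remains open whether a deterministic algorithm can attain the same bound, and whether the terms $|E|L^2$ and $L/\nu^2$ can be reduced.
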